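\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\title{Doeblin on a Moment Ball: A Short Proof of\\ Stability for Adaptive Gift Refusal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the long-run behavior of Adaptive Gift Refusal (AGiR), a rule by which agents in a mixed-motive game decide how much of each incoming gift to accept. Byeon et al.\ proved that, under recovery and regeneration conditions, the resulting Markov chain converges geometrically to a unique stationary distribution. Their proof invokes the geometric ergodicity theorem of Meyn and Tweedie. We give a short, self-contained proof of their full statement. On a ball of probability measures with bounded moment, one can run the chain for a fixed time, remove a fixed mass from the regeneration state, and renormalize without leaving the ball. Iterating gives the stationary distribution as an explicit geometric mixture, from which the rate, the moment bound, and non-degeneracy follow. The argument needs no weighted norm, coupled pair of chains, return-time estimate, or fixed-point theorem.
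\end{abstract}

\section{Introduction}

In mixed-motive multi-agent reinforcement learning, agents can encourage cooperation by giving away part of their rewards. An agent that receives many such gifts, however, may never learn to earn rewards itself. Byeon, Kim, Jeon, Kim, and Sung~\cite{agir} address this with AGiR, in which each agent scales its incoming gifts by a \emph{refusal weight} that it adjusts at every step.

Their main theorem~\cite[Theorem~4.6]{agir} shows that these weights settle down when the policies are held fixed. The joint process of states and positive weights has a unique stationary distribution, approaches it geometrically, and spends little time near zero weight. The proof establishes a drift inequality, checks smallness, irreducibility, and aperiodicity, and then applies~\cite[Theorem~15.0.1]{mt}. One can make it elementary by substituting the proof of Harris' theorem by Hairer and Mattingly~\cite{hm}, or its simplification by Ca\~nizo and Mischler~\cite{cm}. The latter is the simplest earlier route known to us, and we use it as our benchmark.

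We make two contributions. (1) We prove the main theorem, with all the additional conclusions stated in the appendix of~\cite{agir}, replacing Harris' theorem by one induction on convex combinations of probability measures. The constants are explicit, and one hypothesis turns out to be unnecessary. (2) We reduce the companion existence result~\cite[Theorem~4.3]{agir} to the case of a finite Markov chain.

\section{Background and Related Works}

\paragraph{Adaptive Gift Refusal}
We use the model of~\cite{agir}. There are $n$ agents, a state space $S$, and a joint action space $A=\prod_i A^i$. Given the state $s$ and the weights $\mathbf w\in[0,1]^n$, the joint action has law $\pi(a\mid s,\mathbf w)=\prod_i\pi^i(a^i\mid s,w^i)$. The pair $(s,a)$ determines the law of the next state, the reward $r^i(s,a)$ of each agent, and the gift it receives. Let $R^i_t$ and $G^i_t$ be the total reward and gift of agent $i$ over the last $H$ steps. Its weight evolves by
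\begin{equation}\label{eq:update}
w^i_{t+1}=\operatorname{clip}_{[0,1]}\Bigl(w^i_t\bigl[1+\alpha\,\mathcal S(R^i_t)(\phi^i_t-B^i)\bigr]\Bigr).
\end{equation}
Here $\alpha>0$ is a step size, $B^i$ is a baseline, and $\mathcal S(x)=2/(1+e^{x/C})\in(0,2)$ for a constant $C>0$. The orientation $\phi^i_t$ is $\arctan(R^i_t/G^i_t)$, with a small constant added to the denominator to keep it nonzero.

\paragraph{Geometric Ergodicity}
Drift and minorization conditions have been turned into geometric convergence by renewal theory~\cite{mt,bax}, by coupling two copies of the chain~\cite{ros}, and by spectral methods~\cite{hl20}. Hairer and Mattingly~\cite{hm} instead tune a weighted norm so that the kernel contracts. Ca\~nizo and Mischler~\cite[Section~3]{cm} carry this out directly on signed measures, and also give a variant that tracks two norms through a $2\times2$ matrix. Our drift estimate is the one in~\cite{agir}, reproved with explicit constants. It is an instance of Hajek's exponential-moment method~\cite{hajek}.

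\paragraph{Removing Common Mass}
Subtracting a common component from all transition laws goes back to Doeblin~\cite{doeblin}. Under a global minorization, it expresses the invariant law as a geometric mixture~\cite{br}. Under a local minorization, the representations in~\cite{hr,hl23} subtract mass only from transitions that start in a small set, so their weights are governed by return times.

The closest precedent for our argument comes from expanding maps. Korepanov, Kosloff, and Melbourne~\cite[Lemma~3.4]{kkm} use the improvement of a density's regularity under the transfer operator to subtract a constant while staying in the same class of densities; see also~\cite{young,zwei}. We borrow this idea, with a moment bound in place of regularity, and combine it with the geometric mixture formula.

\section{Methodology}

\subsection{Motivation: Failure of Doeblin's Condition}

Suppose that a Markov kernel $P$ and a state $z_*$ satisfied $P^N(z,\{z_*\})\ge\eps$ for \emph{every} $z$. Each block of $N$ steps would then erase a fraction $\eps$ of the dependence on the initial state. This fails for AGiR when $z_*$ is a state of full acceptance: weights grow by a bounded factor per step, so a very small weight cannot reach $1$ in $N$ steps. However, Doeblin's argument needs the lower bound only for the distributions that arise when it is iterated. It therefore suffices to find a class of distributions that contains them all.

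\subsection{The Residual Map}

Write $\mu P$ for the law after one step from $\mu$, $\mu(f)=\int f\,d\mu$, and $\delta_*$ for the point mass at $z_*$. For a function $V$ that penalizes small weights, consider
\[
\M=\{\text{probability measures }\mu:\ \mu(V)\le K\},
\qquad
T\mu=\frac{\mu P^N-\eps\delta_*}{1-\eps}.
\]
Every $\mu\in\M$ puts at least half its mass on $\{V\le 2K\}$, where regeneration is uniform. Hence $T\mu$ is nonnegative for small $\eps$. The drift lowers the moment bound from $K$ to $(1-\gamma)K$ for some $\gamma>0$, which compensates for the division by $1-\eps$ when $\eps\le\gamma$. Thus $T$ maps $\M$ into itself and can be iterated, even though it is not given by a Markov kernel.

\section{Theoretical Analysis}

In this section, we state the two results. Policies and gifting functions are fixed throughout, and all assumptions are taken from~\cite{agir}.

\begin{assumption}\label{a:finite}
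$S$ and $A^1,\dots,A^n$ are finite sets.
\end{assumption}

\begin{assumption}[Continuity]\label{a:cont}
Each $B^i$ and each $\pi^i(a^i\mid s,w^i)$ is a continuous function of $w^i\in[0,1]$.
\end{assumption}

\begin{theorem}[Existence; {\cite[Theorem~4.3]{agir}}]\label{t:exist}
Under Assumptions~\ref{a:finite} and~\ref{a:cont}, for every finite $H\ge1$, the chain formed by the state, the weights in $[0,1]^n$, and the last $H$ rewards and gifts has an invariant probability measure. In particular, each weight process has a stationary marginal distribution.
\end{theorem}
\noindent\emph{Proof.} Given in Appendix~\ref{app:exist}.

\medskip
The main theorem concerns positive weights and $H=1$. In this case $\phi^i_t=\phi^i(s_t,a_t)$, and the factor in~\eqref{eq:update} is
\[
m^i(s,a)=1+\alpha\,\mathcal S(r^i(s,a))\bigl(\phi^i(s,a)-B^i\bigr).
\]

\begin{assumption}\label{a:param}
We have $0<\alpha<\frac1{2\pi}$, and rewards are bounded. The baselines do not depend on the weights, and all $B^i$ and $\phi^i(s,a)$ lie in $(-\frac\pi2,\frac\pi2)$.
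\end{assumption}

This gives $|m^i-1|<1$, so that
\begin{equation}\label{eq:mult}
w^i_{t+1}=\min\{1,\ w^i_t\,m^i(s_t,a_t)\}
\end{equation}
and positive weights stay positive. Hence $Z_t=(s_t,\mathbf w_t)$ is a Markov chain on $X=S\times(0,1]^n$. We denote its kernel by $P$, and set $\|\mu-\mu'\|_\TV=\sup_E|\mu(E)-\mu'(E)|$.

\begin{assumption}[Positive-Regime Stability]\label{a:stab}
There are $\eta\in(0,1)$, $\kappa>0$, and $z_*=(s_*,\mathbf 1)\in X$ with the following properties.

\textnormal{(A) Low-weight recovery.} If $z=(s,\mathbf w)\in X$ has $w^i\le\eta$, then $\sum_a\pi(a\mid z)\log m^i(s,a)\ge\kappa$.

\textnormal{(B) Uniform regeneration.} To each $c\in(0,1)$ correspond an integer $N_c\ge1$ and $\beta_c>0$ such that $P^{N_c}(z,\{z_*\})\ge\beta_c$ whenever $\min_i w^i\ge c$.
\end{assumption}

Condition (B) in~\cite{agir} also requires $P(z_*,\{z_*\})>0$. We do not need this.

\begin{theorem}[Stability and Uniqueness; {\cite[Theorem~4.6]{agir}}]\label{t:main}
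Let $H=1$, and let Assumptions~\ref{a:finite}, \ref{a:cont}, \ref{a:param}, and~\ref{a:stab} hold. There are $p>0$, $K<\infty$, $\eps\in(0,1)$, and $N\ge1$ for which the following statements hold, where $V(z)=\frac1n\sum_i(w^i)^{-p}$.
\begin{enumerate}
\item[(i)] $P$ has exactly one invariant probability measure $\nu$ on $X$. For all $z\in X$ and $t\ge0$,
\[
\|\delta_zP^t-\nu\|_\TV\le 2V(z)(1-\eps)^{\lfloor t/N\rfloor}.
\]
\item[(ii)] From every $z\in X$, the law of $w^i_t$ converges to the corresponding marginal of $\nu$. Moreover,
\[
\int(w^i)^{-p}\,d\nu\le nK,\qquad \nu(w^i\le u)\le nKu^p\quad(0<u<1).
\]
\item[(iii)] $\nu(w^i=1)>0$ for every $i$. If some action $a$ satisfies $\pi(a\mid z_*)>0$ and $\phi^i(s_*,a)<B^i$, then also $\nu(0<w^i<1)>0$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} Given in Appendix~\ref{app:main}.

\section{Analysis}

\noindent\textbf{Comparison with the Original Proof }
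The proof in~\cite{agir} and ours start from the same drift estimate. The original then obtains existence, uniqueness, and the rate from~\cite[Theorem~15.0.1]{mt}, which rests on the splitting construction and Kendall's renewal theorem. Steps~2--4 of Appendix~\ref{app:main} replace both that theorem and the verification of its hypotheses.

\medskip
\noindent\textbf{Comparison with Elementary Harris Theorems }
After the drift estimate, the route through~\cite[Lemma~3.1 and Theorem~3.2]{cm} has four stages. Markov's inequality and the Jordan decomposition give a conditional contraction for signed measures of mass zero. Two cases are distinguished according to the ratio of the weighted and unweighted norms. The cases are combined by tuning a norm or bounding the eigenvalues of a matrix. Finally, a Cauchy sequence produces the invariant measure. Of these ingredients we keep only Markov's inequality. The rest is replaced by the inequality $(1-\gamma)/(1-\eps)\le1$ and the identity~\eqref{eq:iterate}. That identity also displays $\nu$, so its moment and its mass at $z_*$ require no further argument.

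\section{Conclusion}

We proved the stability and uniqueness theorem for AGiR by applying Doeblin's argument to a ball of probability measures. Regeneration allows a fixed mass to be removed in each block of steps, and recovery keeps the remainder in the ball. The scope of the result is discussed in Appendix~\ref{app:limit}.

\appendix

\section{Proofs for Theoretical Analysis}

\subsection{Proof for Theorem~\ref{t:exist}}\label{app:exist}

\begin{proof}
By~\eqref{eq:update}, a weight equal to zero stays zero. The augmented states with $\mathbf w=\mathbf 0$ therefore form a set that the chain never leaves. This set is finite, since rewards and gifts are functions on the finite set $S\times A$. A finite Markov chain has an invariant probability vector, namely any limit point of the Ces\`aro averages of its laws. This vector is also invariant for the full chain.
\end{proof}

The marginal obtained is $\delta_0$, and the hypotheses of Theorem~\ref{t:exist} guarantee no other. For example, if all rewards are $0$, $B^i=\pi/4$, and $\alpha=1/10$, then every step multiplies each weight by $1-\pi/40$, so all weights tend to $0$.

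\subsection{Proof for Theorem~\ref{t:main}}\label{app:main}

\begin{proof}
Let $L=\max_{i,s,a}|\log m^i(s,a)|$. It is finite, and $L\ge\kappa$ by (A). Put
\[
p=\frac{\kappa}{2L^2},\qquad \gamma=\frac{p\kappa}{4},\qquad K=\frac{2\eta^{-p}}{\gamma},
\]
so that $pL\le\frac12$, $0<\gamma\le\frac18$, and $K\ge2$. Let $\M$ be the set of probability measures $\mu$ on $X$ with $\mu(V)\le K$. It is closed under countable convex combinations. Note that $V\ge1=V(z_*)$, so $\delta_*\in\M$.

\medskip
\noindent\textbf{Step 1: Moment bound.}
By~\eqref{eq:mult}, one step from $z=(s,\mathbf w)$ replaces $(w^i)^{-p}$ by $\max\{1,(w^im^i)^{-p}\}$. If $w^i>\eta$, this is at most $\eta^{-p}e^{pL}\le2\eta^{-p}$. If $w^i\le\eta$, then (A) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, applied to $x=-p\log m^i$, bound its expectation by
\[
1+(1-p\kappa+p^2L^2)(w^i)^{-p}=1+(1-2\gamma)(w^i)^{-p}.
\]
In both cases the expectation is at most $(1-2\gamma)(w^i)^{-p}+\gamma K$. Averaging over $i$ and integrating over $z$ gives
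\begin{equation}\label{eq:slack}
(\mu P)(V)\le(1-2\gamma)K+\gamma K=(1-\gamma)K\qquad(\mu\in\M).
\end{equation}
In particular, $P$ maps $\M$ into itself.

\medskip
\noindent\textbf{Step 2: Removing mass at $z_*$.}
On $\{V\le2K\}$, every weight is at least $c=(2nK)^{-1/p}\in(0,1)$. Using (B), set $N=N_c$ and $\eps=\min\{\gamma,\beta_c/2\}$. For $\mu\in\M$, Markov's inequality gives $\mu(V\le2K)\ge\frac12$, so $(\mu P^N)(\{z_*\})\ge\eps$. Therefore
\[
T\mu:=\frac{\mu P^N-\eps\delta_*}{1-\eps}
\]
is a probability measure. Applying~\eqref{eq:slack} to $\mu P^{N-1}\in\M$, we obtain $(T\mu)(V)\le\frac{1-\gamma}{1-\eps}K\le K$. Thus $T$ maps $\M$ into itself.

\medskip
\noindent\textbf{Step 3: Iteration.}
By definition, $T$ preserves finite convex combinations and $\mu P^N=\eps\delta_*+(1-\eps)T\mu$. Induction on $k\ge0$ therefore gives, for $\mu\in\M$,
\begin{equation}\label{eq:iterate}
\mu P^{kN}=\sum_{j=0}^{k-1}\eps(1-\eps)^j\,T^j\delta_*+(1-\eps)^k\,T^k\mu .
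\end{equation}
Define
\[
\nu:=\sum_{j=0}^{\infty}\eps(1-\eps)^j\,T^j\delta_* .
\]
Then $\nu\in\M$ and $\nu(\{z_*\})\ge\eps$. Each of $\mu P^{kN}$ and $\nu$ equals the sum over $j<k$ plus a nonnegative measure of mass $(1-\eps)^k$, so their distance is at most $(1-\eps)^k$. Writing $t=kN+\ell$ with $0\le\ell<N$ and applying this to $\mu P^\ell\in\M$ yields
\begin{equation}\label{eq:ball}
\|\mu P^t-\nu\|_\TV\le(1-\eps)^{\lfloor t/N\rfloor}\qquad(\mu\in\M,\ t\ge0).
\end{equation}

\medskip
\noindent\textbf{Step 4: Conclusions.}
(i) Given $z\in X$, let $\theta=1/V(z)\in(0,1]$ and $\mu=\theta\delta_z+(1-\theta)\delta_*$. Then $\mu(V)\le2$, so $\mu\in\M$. Applying~\eqref{eq:ball} to both terms on the right of
\[
\theta\,(\delta_zP^t-\nu)=(\mu P^t-\nu)-(1-\theta)(\delta_*P^t-\nu)
\]
proves the stated bound. Since $P$ does not increase total variation distance, $\nu P=\lim_t\delta_*P^{t+1}=\nu$. If $\nu'$ is any invariant probability measure on $X$, then $\nu'(E)=\int P^t(z,E)\,\nu'(dz)\to\nu(E)$ by bounded convergence, so $\nu'=\nu$.

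(ii) Convergence of the marginals follows from (i). The moment bound holds because $(w^i)^{-p}\le nV$ and $\nu\in\M$. Markov's inequality then gives the tail bound.

(iii) We have $\nu(w^i=1)\ge\nu(\{z_*\})\ge\eps$. If $\phi^i(s_*,a)<B^i$, then $0<m^i(s_*,a)<1$, so invariance gives
\[
\nu(0<w^i<1)\ge\nu(\{z_*\})\,P(z_*,\{0<w^i<1\})\ge\eps\,\pi(a\mid z_*). \qedhere
\]
\end{proof}

\section{Limitations}\label{app:limit}

As in~\cite{agir}, Theorem~\ref{t:main} assumes fixed policies and $H=1$, and it takes recovery and regeneration as hypotheses. The proof uses (B) for a single value of $c$, and it uses continuity only to ensure that $P$ is measurable. We have not optimized the constants. The one-step welfare analysis of the Iterated Prisoner's Dilemma in the appendix of~\cite{agir} is a separate result and is not treated here.

\end{document}
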